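# City Growth when Immigrants Choose: The Phase Transition in the Aldous–Huang Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spatial growth model of Aldous and Huang, immigrants arrive one at a time at random locations, and each either joins the most influential city or founds a new one. A city of population $n$ has influence proportional to $n^\alpha r^{-\beta}$ at distance $r$, so every choice affects the choices that follow. Aldous and Huang predicted a transition between balanced and unbalanced growth at $\beta=2\alpha$. We prove that this transition occurs. For $\beta>2\alpha$, most cities have comparable populations, and the predicted growth rates hold almost surely up to constant factors. For $\beta<2\alpha$, finitely many cities absorb almost everyone, and all the others stop growing. For $\alpha=1$, where no rate had been predicted, the number of cities at time $t$ has order $(\log t)^{\min(1,2/\beta)}$.

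## 1 Introduction

Cities, shops and online platforms become more attractive as they grow. A newcomer weighs the size of each option against its distance, and the option that is chosen gains an advantage with later newcomers. People who are poorly served may start something new. Whether these entrants catch up decides whether the population ends up spread among many centers or concentrated in a few.

Aldous and Huang (2012) proposed a simple model of this feedback on the unit square, in which influence grows as population to the power $\alpha$ and decays as distance to the power $\beta$. For $\beta>2\alpha$ and $\alpha<1$, their heuristics and simulations suggest *balanced growth*. This means that at time $t$ there are about $t^\theta$ cities of comparable size, where
$$\theta=\frac{1-\alpha}{1-\alpha+\beta/2}.$$
For $\beta<2\alpha$ they predicted *unbalanced growth*, in which a few cities capture most of the population. They singled out $\alpha=1$, a spatial analog of the Chinese restaurant process, and asked which power of $\log t$ gives the number of cities. A rigorous analysis is on Aldous's list of open problems.

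We carry out this analysis, in every dimension. The difficulty is that a city grows according to the volume of a weighted Voronoi cell. These cells can be disconnected, they change with every arrival, and their number is unbounded.

Our starting point is the work of Su and Dean (2024) on learning services that compete for users. They observe that when each user picks the service of least loss, freezing the induced partition of users gives an upper bound on the overall loss. An update by the chosen service alone is then a stochastic descent step for the whole market. We treat cities as services and the logarithm of inverse influence as a loss. The same reasoning gives an almost supermartingale, even though new competitors keep entering. For $\beta<2\alpha$ it forces a macroscopic city to exist. For $\beta\ge2\alpha$ we add a geometric inequality, which bounds the loss at any point by the subpopulations of nearby cities.

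The paper makes three contributions. (1) We determine the number of cities up to constant factors for all parameters except $\beta=2\alpha<2$, where a logarithmic gap remains. (2) We prove balanced growth for $\beta>2\alpha$, with all the predicted exponents. (3) We prove unbalanced growth for $\beta<2\alpha$, correct two of the exponents predicted there, and show that more than one large city can survive.

## 2 Related Work

Three lines of work bear on our results.

The first concerns *spatial models of cities*. The arguments of Aldous and Huang (2012) are explicitly non-rigorous. Aldous (2007) has posted rough notes with partial results. We do not use these notes, and we claim no priority for elementary estimates such as the covering bound of Section 4.1 and the lower bound on the number of cities that follows from it. Lanzara and Santacesaria (2021) study weighted Voronoi market areas in a static equilibrium model.

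The second is *learning under user choice*. Su and Dean (2024) prove convergence of streaming gradient descent for a fixed number of services. They build on the analysis of online $k$-means by So, Mahajan and Dasgupta (2022), and supermartingale arguments for $k$-means go back to MacQueen (1967). Lemma 4.1 adapts this argument to competitors that stay in place, gain weight and increase in number.

The third is *growth with entry*. The Chinese restaurant process (Pitman, 2006) and nonlinear urns with new colors (Chung, Handjani and Jungreis, 2003) are non-spatial relatives of the model. Our size cutoff for small cities parallels the degree cutoff in superlinear preferential attachment (Oliveira and Spencer, 2005). Our division of new cities into distant and nearby ones is in the spirit of Meyerson's (2001) analysis of online facility location.

## 3 Problem Setting

**Notation.** Let $Q=[0,1]^d$; the original model has $d=2$. We write $|E|$ for volume and $\omega$ for the volume of the unit ball. The parameters are $c_0>0$, $0<\alpha\le1$ and $\beta>0$. Set
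$$b=\beta/d,\qquad \gamma=\alpha/b,\qquad \kappa=\max(b-\alpha,0).$$
Thus $\beta>d\alpha$ means $\gamma<1$. Let $H_w(t)=\sum_{s=1}^t s^{-w}$ and $H=H_\alpha$.

The letters $c,C$ denote positive constants that depend only on $d,\alpha,\beta,c_0$ and may change from line to line. *Eventually* means almost surely for all sufficiently large $t$. A *dyadic* radius is one of the form $2^{-n}$ with $n\ge0$.

### 3.1 Immigrant–City Interaction Dynamics

At time $t$ there are $M_t$ cities, numbered in order of founding. They have positions $z_i\in Q$ and populations $N_i^t\ge1$ that sum to $t$. At time 1 there is one city, at a uniform position. The influence at $x$ is
$$I(x,t)=c_0\max_i\,(N_i^t)^\alpha\|x-z_i\|^{-\beta}.$$
Immigrant $t+1$ arrives at an independent uniform point $x\in Q$. With probability $q_t(x)=1/(1+I(x,t))$, the immigrant founds a city at $x$. Otherwise the immigrant joins the city attaining the maximum. The positions are almost surely distinct, so ties occur on a null set. Let $\mathcal F_t$ be the history up to time $t$.

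### 3.2 Induced Subpopulations and the Overall Loss

Define the *loss* at $x$ by
$$\rho_t(x)=\min_i\frac{\|x-z_i\|^d}{(N_i^t)^\gamma},\qquad\text{so that}\quad I(x,t)=c_0\,\rho_t(x)^{-b}.$$
The *cell* $X_i^t$ is the subset of $Q$ where city $i$ attains this minimum, and $a_i^t=|X_i^t|$. The next immigrant joins city $i$ with probability $p_i^t=\int_{X_i^t}(1-q_t)$ and founds a city with probability $\varphi_t=\int_Qq_t$. Since $\rho_t\le d^{d/2}$,
$$c\rho_t^b\le q_t\le C\rho_t^b,\qquad c\,a_i^t\le p_i^t\le a_i^t.\tag{1}$$
We write $\Phi_t=\sum_{s<t}\varphi_s$. The set of points of $Q$ within distance $D$ of some city at time $t$ is denoted $U_t(D)$.

The *overall loss* is
$$f_t=\int_Q\min_i\Big(d\log\|x-z_i\|-\gamma\log\frac{N_i^t}{t}\Big)dx=\int_Q\log(t^\gamma\rho_t).\tag{2}$$
This is Su and Dean's objective for perfectly rational users, with population shares in place of model parameters.

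## 4 Descent and Growth Inequalities

This section collects the estimates that concern a single time step. Full proofs are in Appendix B.

### 4.1 Properties of the Loss

**Property 1: Monotonicity.** The quantities $\rho_t(x)$, $q_t(x)$ and $\varphi_t$ are nonincreasing in $t$, while $M_t$ and $U_t(D)$ are nondecreasing.

**Property 2: Covering.** For every set $\mathcal S$ of cities and every $v>0$,
$$\Big|\Big\{x\in\bigcup_{i\in\mathcal S}X_i^t:\rho_t(x)\le v\Big\}\Big|\le\omega v\sum_{i\in\mathcal S}(N_i^t)^\gamma.\tag{3}$$
Moreover, $Z_t:=\sum_i(N_i^t)^\gamma\le t^\gamma M_t^{\max(1-\gamma,0)}$.

**Property 3: Lower bounds.** For every measurable $E\subseteq Q$,
$$\int_Eq_t\ge c\,|E|^{1+b}\,t^{-\alpha}M_t^{-\kappa}.\tag{4}$$
The overall loss satisfies
$$f_t\ge-1-\log\Big(\omega\sum_i(N_i^t/t)^\gamma\Big).\tag{5}$$

The threshold is already visible in (5). If $\gamma>1$, the overall loss can stay bounded above only if some city keeps a positive share of the population.

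### 4.2 Descent of the Overall Loss

Let $\sigma_i^t=(N_i^t+1)/(t+M_t)$ be the smoothed population shares. The quantity
$$\chi_t=\sum_i\frac{(p_i^t-\sigma_i^t)^2}{\sigma_i^t}$$
measures how far the current choices are from these shares.

**Lemma 4.1.** *Let $G_t=e^{f_t/\gamma}$. Then*
$$\mathbb E[G_{t+1}\mid\mathcal F_t]\le(1-A_t+B_t)\,G_t,\qquad A_t=\frac{\chi_t}{2t},\qquad B_t=\frac{M_t}{t^2}+\frac{2\varphi_t}{t}.$$

The proof evaluates the new populations on the old partition. Moving the cell boundaries or adding a city can only lower the loss further.

### 4.3 High Loss Forces Nearby Growth

The city nearest to a poorly served point may be hemmed in by its neighbors and grow slowly. The next lemma shows that the nearby cities, taken together, must still grow quickly.

**Lemma 4.2.** *For every $D>0$ and $y\in U_t(D)$,*
$$\rho_t(y)\le(12\sqrt d)^d\sum_{j:\,\|z_j-y\|\le4D}\frac{a_j^t}{(N_j^t)^\gamma}.\tag{6}$$
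*Consequently, for $u=1$, and also for $u=b$ if $b\ge1$,*
$$\int_{U_t(D)}\rho_t^u\le CD^{du}\sum_j\frac{a_j^t}{(N_j^t)^{\gamma u}}.\tag{7}$$

The proof selects a city by minimizing its distance to $y$ minus a reward for size, as in Ekeland's (1974) variational principle. No much larger city can win any point close to the selected one.

## 5 Asymptotic Analysis

The results are stated in terms of the scale
$$m(t)=H(t)^{1/(1+\kappa)}.$$
For $y\in Q$, let $R(y,t)$ be the distance to the nearest city. Let $N(y,t)$ be the population of the city whose cell contains $y$, and let $R'(y,t)$ be the distance to that city.

**Definition 5.1.** A quantity $g(y,t)$ is *typically of order* $h(t)$ if, almost surely, for every $\varepsilon>0$ there is $K<\infty$ such that for all large $t$,
$$\big|\{y\in Q:K^{-1}\le g(y,t)/h(t)\le K\}\big|\ge1-\varepsilon.$$

**Theorem 5.2 (Number of cities).** *Suppose that $\beta\ne d\alpha$ or $\alpha=1$. Then almost surely*
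$$0<\liminf_{t\to\infty}\frac{M_t}{m(t)}\le\limsup_{t\to\infty}\frac{M_t}{m(t)}<\infty,$$
*and the bounds can be taken deterministic when $\beta\ge d\alpha$. In the remaining case $\beta=d\alpha<d$, eventually $c\,t^{1-\alpha}\le M_t\le C\,t^{1-\alpha}(\log t)^\alpha$.*

**Theorem 5.3 (Balanced growth).** *Let $\beta>d\alpha$.*

1. *Typically, $N$ is of order $t/m(t)$, both $R$ and $R'$ are of order $m(t)^{-1/d}$, and $I$ is of order $t^\alpha m(t)^\kappa$.*
2. *For every $\varepsilon>0$ there is a deterministic $K$ with the following property. Eventually, the cities with population within a factor $K$ of $t/m(t)$ number at least $(1-\varepsilon)M_t$ and contain at least $(1-\varepsilon)t$ people.*

**Theorem 5.4 (Unbalanced growth).** *Let $\beta<d\alpha$, let $J=\lfloor(1-\alpha)/(\gamma-1)\rfloor+1$, and let $\mathcal G=\{i:N_i^t\to\infty\}$. Almost surely:*

1. *Only finitely many cities ever exceed population $J$. The set $\mathcal G$ is finite and nonempty, and only $O(H(t))$ people live outside it.*
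2. *Every $i\in\mathcal G$ satisfies $\liminf_t N_i^t/t>0$ and $a_i^t-N_i^t/t\to0$.*
3. *Typically, $N$ is of order $t$, $R$ is of order $H(t)^{-1/d}$, $R'$ is of order $1$, and $I$ is of order $t^\alpha$.*

For the original model, $d=2$, the orders are as follows.

| Parameters | $M_t$ | $N$ | $R$ | $I$ |
|---|---|---|---|---|
| $\alpha<1,\ \beta>2\alpha$ | $t^\theta$ | $t^{1-\theta}$ | $t^{-\theta/2}$ | $t^{1-\theta}$ |
| $\alpha<1,\ \beta<2\alpha$ | $t^{1-\alpha}$ | $t$ | $t^{-(1-\alpha)/2}$ | $t^\alpha$ |
| $\alpha=1,\ \beta>2$ | $(\log t)^{2/\beta}$ | $t(\log t)^{-2/\beta}$ | $(\log t)^{-1/\beta}$ | $t(\log t)^{1-2/\beta}$ |
| $\alpha=1,\ \beta<2$ | $\log t$ | $t$ | $(\log t)^{-1/2}$ | $t$ |

The first row confirms equations (5)–(7) of Aldous and Huang. For the second row, their equation (9) predicts $N=t^{1-o(1)}$, $R=t^{-o(1)}$ and $I=t^{1-o(1)}$. The prediction for $N$ is correct and the other two are not, although the one for $R$ does hold for $R'$.

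The "few cities" of the unbalanced regime need not be a single city.

**Proposition 5.5 (Coexistence).** *If $d=2$ and $2\alpha/\sqrt3<\beta<2\alpha$, then with positive probability $\mathcal G$ consists of exactly two cities.*

The next two subsections state the intermediate lemmas and outline their use. The results above are proved in Appendix C, and the lemmas in Appendix D.

### 5.1 Counting Cities when $\beta\ge d\alpha$

Call a city a *$D$-pioneer* if it is founded at distance more than $D$ from all older cities. Split $\Phi_t$ accordingly:
$$\Phi_t^{\rm far}(D)=\sum_{s<t}\int_{Q\setminus U_s(D)}q_s,\qquad\Phi_t^{\rm near}(D)=\sum_{s<t}\int_{U_s(D)}q_s.$$

**Lemma 5.6.** *There is a deterministic $C_1$ such that, almost surely, the following hold for all sufficiently small dyadic $D$ and all $t$:*

1. *$\Phi_t^{\rm far}(D)\le C_1D^{-d}$.*
2. *At most $2\Phi_t^{\rm near}(D)+\log_2(1/D)$ of the cities at time $t$ are not $D$-pioneers.*
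3. *$|Q\setminus U_t(D)|^{1+b}\le CD^{-d}M_t^\kappa/H(t)$.*

Lemma 4.2 bounds the near part by growth rates. These have a limited total, because only $t$ people have arrived.

**Lemma 5.7.** *Let $\gamma\le1$ and $w\in\{\alpha,\gamma\}$. Eventually,*
$$\sum_{s<t}\sum_j\frac{a_j^s}{(N_j^s)^w}\le CM_t^wH_w(t).\tag{8}$$
*If $\gamma<1$, then almost surely, for all sufficiently large powers of two $n$ and all $t$,*
$$\sum_{s<t}\ \sum_{j:\,N_j^s\le n}\frac{a_j^s}{(N_j^s)^\gamma}\le CM_t\,n^{1-\gamma}.\tag{9}$$

Outside the case $\beta=d\alpha<d$, these estimates give $M_t\le CD^{-d}+CD^\beta M_t^\alpha H(t)$. Taking $D^{-d}$ to be a small multiple of $M_t$ yields the upper bound in Theorem 5.2.

### 5.2 Concentration when $\beta<d\alpha$

The errors $B_t$ in Lemma 4.1 are summable, so the overall loss stays bounded above. Combining this with (5) gives the following.

**Lemma 5.8.** *If $\gamma>1$, then almost surely $\inf_t\max_iN_i^t/t>0$ and $\sum_t\chi_t/t<\infty$.*

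A macroscopic city keeps the loss at $O(t^{-\gamma})$ everywhere. A rival of population $n$ then has a cell of volume $O((n/t)^\gamma)$, which is too small to sustain a late entrant.

## 6 Discussion

We have established the phase transition predicted by Aldous and Huang and found the growth rates on both sides of it.

For $\alpha=1$ they also asked whether the ranked population shares have a limit with all coordinates positive and summing to one, as in the Chinese restaurant process. For shares of the total population, the answer is no whenever $\beta\ne2$. If $\beta>2$, the largest share tends to zero by Theorem 5.3. If $\beta<2$, all but finitely many shares vanish by Theorem 5.4.

Several questions remain open. At $\alpha=1$, $\beta=2$ we know that $M_t$ has order $\log t$, but not how the shares behave. For $\beta=2\alpha<2$, where Aldous and Huang made no prediction, our bounds on $M_t$ differ by a factor $(\log t)^\alpha$. We have also not shown that $M_t/m(t)$ converges, or that coexisting cities have limiting shares.

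## Appendix A: Background Results

**Theorem A.1** (Robbins and Siegmund, 1971). *Let $V_t,B_t,Y_t$ be nonnegative and adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+B_t)V_t-Y_t$. Almost surely on $\{\sum_tB_t<\infty\}$, the sequence $V_t$ has a finite limit and $\sum_tY_t<\infty$.*

**Theorem A.2** (Lévy; see Dubins and Freedman, 1965). *For events $E_s\in\mathcal F_s$, the series $\sum_s\mathbf 1_{E_s}$ and $\sum_s\Pr(E_s\mid\mathcal F_{s-1})$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to 1.*

We also use a standard exponential bound.

**Lemma A.3.** *Let $\xi_s\in[0,1]$ be adapted. Put $S_t=\sum_{s\le t}\xi_s$, with compensator $\bar S_t=\sum_{s\le t}\mathbb E[\xi_s\mid\mathcal F_{s-1}]$. For $x>0$,*
$$\Pr(\exists t:S_t\ge2\bar S_t+x)\le e^{-x},\qquad\Pr(\exists t:\bar S_t\ge2S_t+2x)\le e^{-x}.$$
*In particular, almost surely $S_t\le2\bar S_t+O(1)$ and $\bar S_t\le2S_t+O(1)$.*

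*Proof.* On $[0,1]$ we have $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. Hence $e^{S_t-2\bar S_t}$ and $e^{\bar S_t/2-S_t}$ are nonnegative supermartingales started at 1. Apply the maximal inequality. ∎

Finally, for $z\in Q$ and $0\le\varrho\le\sqrt d$, the closed ball $B(z,\varrho)$ contains the set $z+(\varrho/\sqrt d)(Q-z)\subseteq Q$. Therefore
$$|B(z,\varrho)\cap Q|\ge(\varrho/\sqrt d)^d.\tag{10}$$

## Appendix B: Properties of the Loss

We omit the time index when it is fixed.

### B.1 Properties 1–3

Property 1 holds because cities never shrink or disappear.

If $x\in X_i$ and $\rho(x)\le v$, then $x$ lies in the ball of volume $\omega vN_i^\gamma$ about $z_i$. This gives (3). The bound on $Z$ is Jensen's inequality for $\gamma\le1$ and superadditivity for $\gamma\ge1$.

By (3), at least half of $E$ has $\rho>|E|/(2\omega Z)$. Together with (1) and $Z^b\le t^\alpha M^\kappa$, this gives (4).

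Inequality (3) also says that, for uniform $x$, the variable $\omega Z\rho(x)$ stochastically dominates a uniform variable on $[0,1]$. Thus $\int_Q\log(\omega Z\rho)\ge-1$, which is (5). ∎

### B.2 Proof of Lemma 4.1

We always have $\rho_{t+1}\le\rho_t$, so $G_{t+1}\le(1+1/t)G_t$. If the immigrant joins city $i$, then in addition $\rho_{t+1}\le(N_i/(N_i+1))^\gamma\rho_t$ on the old cell $X_i^t$. In that case Bernoulli's inequality gives
$$\frac{G_{t+1}}{G_t}\le\Big(1+\frac1t\Big)\Big(1-\frac1{N_i+1}\Big)^{a_i}\le\Big(1+\frac1t\Big)\Big(1-\frac{a_i}{N_i+1}\Big).$$
Averaging and using $a_i\ge p_i$,
$$\frac{\mathbb E[G_{t+1}\mid\mathcal F_t]}{G_t}\le1+\frac1t-\sum_i\frac{p_i^2}{N_i+1}.$$
Since $\sum_i\sigma_i=1$ and $\sum_ip_i=1-\varphi$, the last sum equals $(\chi+1-2\varphi)/(t+M)$. The claim follows from $t\le t+M\le2t$ and $1/t-1/(t+M)\le M/t^2$. ∎

### B.3 Proof of Lemma 4.2

We may assume $\rho(y)>0$. Put $\varrho_j=(\rho(y)N_j^\gamma)^{1/d}$, so that $\varrho_j\le\|y-z_j\|$ for every $j$. Let $i$ minimize
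$$\|y-z_j\|-\varrho_j/2$$
over all cities $j$. The minimum is at most $D$ and at least $\|y-z_i\|/2$. Hence $\varrho_i\le\|y-z_i\|\le2D$.

Take $x\in B(z_i,\varrho_i/4)\cap Q$, and let $j$ be the city whose cell contains $x$. Comparison with city $i$ gives $\rho(x)\le4^{-d}\rho(y)$, so $\|x-z_j\|\le\varrho_j/4$. The choice of $i$ and the triangle inequality now give
$$\frac{\varrho_j-\varrho_i}{2}\le\|y-z_j\|-\|y-z_i\|\le\frac{\varrho_i+\varrho_j}{4}.$$
It follows that $\varrho_j\le3\varrho_i$, and then that $\|y-z_j\|\le2D+\varrho_i\le4D$.

So $B(z_i,\varrho_i/4)\cap Q$ is covered by the cells of cities that lie within $4D$ of $y$ and satisfy $N_j^\gamma\le3^dN_i^\gamma$. Since $\varrho_i\le\|y-z_i\|\le\sqrt d$, we may apply (10):
$$\sum_{j:\,\|z_j-y\|\le4D}\frac{a_j}{N_j^\gamma}\ge\frac{1}{3^dN_i^\gamma}\Big(\frac{\varrho_i}{4\sqrt d}\Big)^d=\frac{\rho(y)}{(12\sqrt d)^d}.$$
This is (6).

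Every $j$ in this sum satisfies $\rho(y)\le(4D)^dN_j^{-\gamma}$. Multiplying (6) by $\rho(y)^{u-1}$ and applying this bound term by term gives
$$\rho(y)^u\le CD^{d(u-1)}\sum_{j:\,\|z_j-y\|\le4D}a_jN_j^{-\gamma u}.$$
Integrate over $y\in U(D)$. Each $j$ contributes on a set of volume at most $\omega(4D)^d$, which proves (7). ∎

## Appendix C: Omitted Proofs

### C.1 Proof of Theorem 5.2

**(1) Lower bound.** By (4) and monotonicity, $\Phi_t\ge cH(t-1)M_t^{-\kappa}$. If $M_t$ stayed bounded, $\Phi_t$ would diverge, which Theorem A.2 excludes. So $M_t\to\infty$, and the same theorem gives
$$M_t/\Phi_t\to1\quad\text{almost surely}.\tag{11}$$
Thus eventually $M_t^{1+\kappa}\ge cH(t)$.

**(2) Upper bound for $\gamma\le1$.** If $b\ge1$, combine (1), (7) with $u=b$, and (8) with $w=\alpha$. Eventually, for all $D>0$ simultaneously,
$$\Phi_t^{\rm near}(D)\le CD^\beta M_t^\alpha H(t).\tag{12}$$
If $b<1$, use Hölder's inequality, (7) with $u=1$, and (8) with $w=\gamma$:
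$$\Phi_t^{\rm near}(D)\le Ct^{1-b}\Big(\sum_{s<t}\int_{U_s(D)}\rho_s\Big)^b\le CD^\beta M_t^\alpha\,t^{1-b}H_\gamma(t)^b.$$
For $\gamma<1$ we have $t^{1-b}H_\gamma(t)^b\le Ct^{1-\alpha}\le CH(t)$, so (12) holds again. The remaining case is $\gamma=1$ and $b=\alpha<1$. There (12) holds with $t^{1-\alpha}(\log t)^\alpha$ in place of $H(t)$.

For large $t$, choose a dyadic $D$ with $2^{-d-1}\Phi_t<C_1D^{-d}\le\Phi_t/2$. This $D$ tends to zero, so Lemma 5.6(1) gives $\Phi_t^{\rm far}(D)\le\Phi_t/2$. Hence
$$\Phi_t\le2\Phi_t^{\rm near}(D)\le C\Phi_t^{-b}M_t^\alpha H(t).$$
By (11), eventually $M_t^{1+b-\alpha}\le CH(t)$, with the same replacement for $H(t)$ in the remaining case.

**(3) Upper bound for $\gamma>1$.** By Lemma 5.8, almost surely $\sup_x\rho_t(x)=O(t^{-\gamma})$. Then $\varphi_t=O(t^{-\alpha})$ by (1), and $M_t=O(H(t))$ by (11). ∎

### C.2 Proof of Theorem 5.3

Write $m=m(t)$ and $r=t^{-\gamma}m^{\gamma-1}$. By Theorem 5.2, eventually $cm\le M_t\le Cm$ and $rZ_t\le C$. The parameters $\lambda,K,\eta,\varepsilon$ below are deterministic, and each estimate holds eventually once they are fixed.

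**(1) The loss is typically of order $r$.** Let $\lambda\ge1$. By (3), $|\{\rho_t\le r/\lambda\}|\le C/\lambda$.

For the other direction, let $t'=\lfloor t/2\rfloor$ and choose a dyadic $D$ with $\lambda\le mD^d<2^d\lambda$. Since $H(t')\ge cH(t)$ and $H(t)m^{-\kappa}=m$, Lemma 5.6(3) gives
$$|Q\setminus U_{t'}(D)|\le C\lambda^{-1/(1+b)}.$$
By monotonicity, (7) and (8),
$$\frac t2\int_{U_{t'}(D)}\rho_t\le\sum_{s=t'}^{t-1}\int_{U_s(D)}\rho_s\le CD^dm^\gamma t^{1-\gamma}\le C\lambda\,t\,r.$$
Markov's inequality yields
$$|\{\rho_t>\lambda^2r\}|\le C\lambda^{-1/(1+b)}+C/\lambda.$$
As $I=c_0\rho_t^{-b}$ and $r^{-b}=t^\alpha m^\kappa$, this proves the claim about $I$.

**(2) Populations and distances.** Let $\mathcal S$ be the set of cities with population outside $[t/(Km),Kt/m]$. Treating its large and small members separately,
$$r\sum_{i\in\mathcal S}(N_i^t)^\gamma\le rt\Big(\frac{Kt}m\Big)^{\gamma-1}+rM_t\Big(\frac t{Km}\Big)^\gamma\le K^{\gamma-1}+CK^{-\gamma}.$$
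By (3), the cells of $\mathcal S$ meet $\{\rho_t\le\lambda^2r\}$ in volume at most $C\lambda^2(K^{\gamma-1}+K^{-\gamma})$. Taking $\lambda$ large and then $K$ large proves the claim about $N$.

The claim about $R'$ follows from $(R')^d=\rho_tN^\gamma$ and $r(t/m)^\gamma=1/m$. For $R$, use $R\le R'$ and $|\{R\le\varrho\}|\le\omega M_t\varrho^d$.

**(3) Most people live in cities of typical size.** Cities smaller than $t/(Km)$ contain at most $Ct/K$ people.

By step (2), we can choose $K\ge1$ so that, for all large $s$, the cells of cities larger than $Ks/m(s)$ have total volume at most $\varepsilon$. Mark immigrant $s+1$ if they join such a city. By Lemma A.3, at most $2\varepsilon t+O(1)$ immigrants are marked by time $t$.

The sequence $s/m(s)=(s/H(s))\,H(s)^{\kappa/(1+\kappa)}$ is nondecreasing and at least 1. So a city of population $n\ge4Kt/m$ at time $t$ has at least $n-1-Kt/m\ge n/2$ marked inhabitants. Such cities therefore contain at most $4\varepsilon t+O(1)$ people.

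**(4) Most cities have typical size.** At most $m/K$ cities are larger than $Kt/m$, so it remains to count the small ones. Fix $0<\eta\le2^{-d}$ and choose a dyadic $D$ with $\eta\le mD^d<2^d\eta$. We discard three groups of cities.

- *Cities within $D/2$ of another city at time $t$.* By Lemma 5.6(2) and (12), at most $C\eta^bm+O(\log m)$ cities are not $D$-pioneers. Pioneers are more than $D$ apart, so each non-pioneer lies within $D/2$ of at most one pioneer. The group thus has at most $C\eta^bm$ members. Call the other cities *isolated*.

- *Isolated cities within distance $\varrho_j:=(\eta^2r(N_j^t)^\gamma)^{1/d}$ of some other city $j$.* This requires $\varrho_j>D/2$. The balls of radius $D/4$ about isolated cities are disjoint, so a given $j$ accounts for at most $(6\varrho_j/D)^d$ of them. The group has at most $6^d\eta^2rZ_t/D^d\le C\eta m$ members.

- *Cities founded after $t_0=\lfloor(1-\eta)t\rfloor$.* Since $\varphi_s$ is nonincreasing, $\Phi_t-\Phi_{t_0}\le2\eta\Phi_t$. By (11), the group has at most $3\eta M_t$ members.

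Let $K\ge2$, and let $n$ be the power of two in $[t/(Km),2t/(Km))$. Suppose that city $i$ was not discarded and that $N_i^t\le n$. For $t_0\le s<t$, consider the ball about $z_i$ of radius
$$\tfrac12\big(\eta^2r(N_i^s)^\gamma\big)^{1/d}\le\tfrac12(\eta^2/m)^{1/d}\le D/4.$$
For $x$ in this ball and any city $j\ne i$ present at time $s$, we have $\|x-z_j\|\ge\|z_i-z_j\|/2>\varrho_j/2$. Therefore
$$\frac{\|x-z_j\|^d}{(N_j^s)^\gamma}>2^{-d}\eta^2r\ge\frac{\|x-z_i\|^d}{(N_i^s)^\gamma}.$$
The part of the ball inside $Q$ thus belongs to $X_i^s$, and (10) gives $a_i^s(N_i^s)^{-\gamma}\ge c\eta^2r$.

Summing over $s$, city $i$ contributes at least $c\eta^3rt=c\eta^3(t/m)^{1-\gamma}$ to the left side of (9). Since $n\to\infty$, that inequality applies, and there are at most $C\eta^{-3}K^{\gamma-1}M_t$ such cities. Taking $\eta$ small and then $K$ large completes the proof. ∎

### C.3 Proof of Theorem 5.4

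Fix $\delta>0$. Whenever $\max_iN_i^t\ge\delta t$, we have $\rho_t\le d^{d/2}(\delta t)^{-\gamma}$ everywhere. By (1) and (3), there is a deterministic $L=L(\delta)$ such that at every such time
$$\varphi_t\le Lt^{-\alpha},\qquad p_i^t\le a_i^t\le L(N_i^t/t)^\gamma\quad\text{for all }i.\tag{13}$$
Let $\tau$ be the first time that $\max_iN_i^t<\delta t$. By Lemma 5.8, $\Pr(\tau=\infty)\to1$ as $\delta\to0$. It is therefore enough to prove the claims on $\{\tau=\infty\}$.

**(1) Late cities stay small.** Fix $s<s_1<\dots<s_J$. Consider the event that $s_J<\tau$, that immigrant $s+1$ founds a city, and that immigrants $s_1+1,\dots,s_J+1$ are the first to join it. By successive conditioning and (13), its probability is at most
$$Ls^{-\alpha}\prod_{l=1}^JL(l/s_l)^\gamma.$$
The sum over all such tuples is at most a constant times $\sum_ss^{-\alpha-J(\gamma-1)}$, which is finite by the choice of $J$.

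So on $\{\tau=\infty\}$ only finitely many cities ever exceed population $J$. It follows that $\mathcal G$ is finite, and it is nonempty because $\max_iN_i^t\ge\delta t$. The populations outside $\mathcal G$ have a common finite bound. Their total is therefore $O(M_t)=O(H(t))$, and by (13) their cells have total volume $O(H(t)t^{-\gamma})=o(1)$.

**(2) Unbounded cities keep a positive share.** Fix $i$ and $\varepsilon>0$. Let $T$ be the first time at which city $i$ exists and $N_i^T\le\varepsilon T$. On $\{T<\infty\}$ put
$$W=\sum_{T\le t<\tau}(N_i^t)^{-\gamma}\,\mathbf 1\{\text{immigrant }t+1\text{ joins }i\}.$$
By (13),
$$\mathbb E[W\mid\mathcal F_T]\le L\sum_{t\ge T}t^{-\gamma}\le\frac{L\gamma\,T^{1-\gamma}}{\gamma-1}.$$
If $\tau=\infty$ and $i\in\mathcal G$, then
$$W=\sum_{n\ge N_i^T}n^{-\gamma}\ge\frac{(\varepsilon T)^{1-\gamma}}{\gamma-1}.$$
The conditional Markov inequality gives $\Pr(T<\infty,\ \tau=\infty,\ i\in\mathcal G)\le L\gamma\varepsilon^{\gamma-1}$. Letting $\varepsilon\to0$ shows that $\liminf_tN_i^t/t>0$ almost surely on $\{\tau=\infty,\ i\in\mathcal G\}$.

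**(3) Cell volumes match shares.** The vector $v^t=(N_i^t/t)_{i\in\mathcal G}$ eventually stays in a compact subset of $(0,1]^{\mathcal G}$. Each of its coordinates moves by at most $1/t$ per step.

Let $\hat a_i(v)$ be the volume of the cell of $i$ when only the cities of $\mathcal G$ are present, with populations proportional to $v$. This function is continuous because ties are null. By step (1) and (13), both $a_i^t$ and $p_i^t$ equal $\hat a_i(v^t)+o(1)$, and $\sigma_i^t=v_i^t+o(1)$.

Suppose that $|\hat a_i(v^t)-v_i^t|>2\varepsilon$ for infinitely many $t$. By uniform continuity there is $\eta>0$ such that, for each large such $t$,
$$\chi_s\ge(p_i^s-\sigma_i^s)^2\ge\varepsilon^2\qquad\text{for all }s\in[t,(1+\eta)t].$$
This contradicts $\sum_s\chi_s/s<\infty$.

**(4) Typical points.** Outside a set of volume $o(1)$, the chosen city belongs to $\mathcal G$, so $N$ is of order $t$. Removing small fixed balls around the finitely many cities of $\mathcal G$ gives the claims about $R'$ and $I=c_0N^\alpha(R')^{-\beta}$. The upper bound on $R$ is Lemma 5.6(3) with $\kappa=0$. The lower bound follows from $|\{R\le\varrho\}|\le\omega M_t\varrho^d$ and $M_t=O(H(t))$. ∎

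### C.4 Proof of Proposition 5.5

Consider two cities alone, with populations in the ratio $v:(1-v)$. Let $g(v)$ be the area of the first cell, which is the set where
$$\log\frac{\|x-z_1\|}{\|x-z_2\|}\le\frac\alpha\beta\log\frac v{1-v}.$$
Place the cities at $(\frac12\mp h,\frac12)$ with $h=1/\sqrt{12}$. At the point $(\frac12,\frac12+y)$, the left side has horizontal derivative $2h/(h^2+y^2)$. We have $g(\frac12)=\frac12$, and the implicit function theorem gives
$$g'(\tfrac12)=\frac{4\alpha}\beta\int_{-1/2}^{1/2}\frac{h^2+y^2}{2h}\,dy=\frac{2\alpha}{\sqrt3\,\beta}<1.$$
So there are $\eta\in(0,\frac14)$ and $\varepsilon>0$ such that $g(v)-v<-\varepsilon$ on $[\frac12+\eta,\frac12+2\eta]$ and $g(v)-v>\varepsilon$ on $[\frac12-2\eta,\frac12-\eta]$. By continuity, this persists for positions in small neighborhoods of the two chosen points.

Let $n$ be large and even. With positive probability, at time $n$ there are exactly two cities, lying in these neighborhoods and each of population $n/2$. Condition on any such state, and put $v_t=N_1^t/(N_1^t+N_2^t)$. Stop the process at the first time that one of the following occurs:

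- (a) another city exceeds population $J$;
- (b) $N_1^t+N_2^t<t/2$;
- (c) $|v_t-\frac12|>2\eta$.

Until then, (13) holds with $\delta=1/4$. We bound the probability of each way of stopping.

For (a), the count in step (1) of C.3, restricted to $s\ge n$, gives a probability that tends to zero as $n\to\infty$.

If (b) occurs without (a), then $J(M_t-2)>t/2$. The sum of $1/s$ over the founding times $s\in(n,t]$ then exceeds $1/(2J)$. By (13), this sum up to the stopping time has expectation $O(n^{-\alpha})$, so the probability is $O(n^{-\alpha})$.

For (c), note that before stopping the other cells have total area at most $tL(J/t)^\gamma=o(1)$, and $\varphi_t=o(1)$. The increments of $v_t$ are at most $2/t$ in size, with conditional mean
$$\frac{p_1^t(1-v_t)-p_2^tv_t}{N_1^t+N_2^t+1}=\frac{g(v_t)-v_t+o(1)}{N_1^t+N_2^t+1}.$$
For large $n$, this drift points toward $\frac12$ whenever $\eta\le|v_t-\frac12|\le2\eta$. The stopped martingale part of $v_t$ has variance $O(1/n)$. By Doob's inequality it stays within $\eta/4$ of zero with probability $1-O(1/n)$. On that event, looking back to the last time that $|v_t-\frac12|<\eta$ shows that $|v_t-\frac12|\le\eta+2/n+\eta/2<2\eta$, so (c) does not occur.

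For large $n$ the process therefore has positive probability of never stopping, and in that case $\mathcal G=\{1,2\}$. ∎

## Appendix D: Supporting Lemmas

### D.1 Proof of Lemma 5.6

Any two $D$-pioneers are more than $D$ apart, so for $D\le1$ there are at most $CD^{-d}$ of them. The number of pioneers other than the first city has compensator $\Phi_t^{\rm far}(D)$. The number of non-pioneers has compensator $\Phi_t^{\rm near}(D)$. For $D=2^{-n}$, apply Lemma A.3 to both with $x=n$. The failure probabilities are summable in $n$, so the Borel–Cantelli lemma gives parts 1 and 2.

For part 3, let $E=Q\setminus U_t(D)$. This set is contained in $Q\setminus U_s(D)$ for every $s\le t$. By (4) and part 1,
$$c\,|E|^{1+b}H(t)M_t^{-\kappa}\le\sum_{s\le t}\int_Eq_s\le\Phi_{t+1}^{\rm far}(D)\le C_1D^{-d}.\qquad∎$$

### D.2 Proof of Lemma 5.7

Let $\xi_{s+1}=(N_j^s)^{-w}$ if immigrant $s+1$ joins city $j$, and let $\xi_{s+1}=0$ if a city is founded. By (1), the left side of (8) is at most $C\bar S_t$. Grouping the terms of $S_t$ by city gives
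$$S_t\le\sum_jH_w(N_j^t)\le CM_t^wH_w(t).$$
The last step is immediate for $w=1$. For $w<1$ it follows from $n^{1-w}\le H_w(n)\le n^{1-w}/(1-w)$ and $\sum_j(N_j^t)^{1-w}\le M_t^wt^{1-w}$. Lemma A.3 gives $\bar S_t\le2S_t+O(1)$. The last term is eventually absorbed because $H_w(t)\to\infty$.

For (9), take $w=\gamma$ and also set $\xi_{s+1}=0$ when $N_j^s>n$. Then $S_t\le M_tH_\gamma(n)\le CM_tn^{1-\gamma}$. Apply Lemma A.3 with $x=\log_2n\le Cn^{1-\gamma}$, and use the Borel–Cantelli lemma over the powers of two. ∎

### D.3 Proof of Lemma 5.8

Let $D\le1$. There are at most $CD^{-d}$ pioneers. On $U_s(D)$ we have $\rho_s\le D^d$, and hence $q_s\le CD^\beta$. Thus $\mathbb EM_t\le CD^{-d}+CtD^\beta$. Taking $D^d=t^{-1/(1+b)}$ gives
$$\mathbb EM_t\le Ct^{1/(1+b)}.$$
By monotonicity, $t\,\mathbb E\varphi_t\le\mathbb E\Phi_{t+1}\le\mathbb EM_{t+1}$. It follows that $\mathbb EB_t\le Ct^{1/(1+b)-2}$, so $\sum_tB_t<\infty$ almost surely.

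Lemma 4.1 and Theorem A.1 now show that, almost surely, $\sup_tf_t<\infty$ and $\sum_tG_t\chi_t/t<\infty$. Since $\gamma>1$, inequality (5) gives
$$f_t\ge-1-\log\omega-(\gamma-1)\log\max_i\frac{N_i^t}t.$$
The upper bound on $f_t$ therefore keeps $\max_iN_i^t/t$ away from zero. The same inequality gives $G_t\ge(e\omega)^{-1/\gamma}$, and hence $\sum_t\chi_t/t<\infty$. ∎
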